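\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{\Large Indifference levels, clocks and inverse optimal stopping problems in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we observe the indifference (Gittins) index of a family of optimal stopping problems whose rewards increase with a parameter from a non-positive value. We ask whether it determines the clock of the model, that is, the speed measure of a process known up to time change or, equivalently, a random discount rate. The known answers concern threshold strategies for one-dimensional diffusions. We show that on any filtered probability space, under integrability conditions, the stopping rewards and the index determine the clock wherever the reward at the indifference level is positive. There is a converse for rewards $\theta-S$, where $S\geq0$ is a supermartingale with continuous compensator and no jump at the horizon: every c\`adl\`ag, quasi-left-continuous process of class (D) whose excess over $S$ is locally bounded away from zero is an index for exactly one clock. For elliptic diffusions in a bounded domain of $\R^d$ and harmonic $S$, we identify the continuous functions which are indices of speed measures with full support. If only a running reward is known, we show for Feller diffusions on compact spaces that a continuous speed density is determined by the index and by its own values on the set where index and running reward agree.

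\smallskip
\noindent{\small{\bf AMS MSC 2020}: 60G40; 60J55; 60J60}
\end{abstract}

\section{Introduction}

Take an agent who watches a random process and must decide when to cash it in. Let the reward depend on a parameter such as a strike, a salvage value or a subsidy. In many such families of problems the stopping regions are nested. The agent's behaviour is then summarised by one quantity, the parameter value at which she is currently indifferent between stopping and continuing. This is the Gittins index of dynamic allocation and the critical strike of an American put. Following Klimmek \cite{Klimmek} we call it the indifference index. Computing it from a model is the forward problem, and recovering the model is the inverse problem.

The inverse problem has been studied for time-homogeneous diffusions on the line. Alfonsi and Jourdain \cite{AJ} establish a one-to-one correspondence between local volatilities and exercise boundaries of perpetual puts. Ekstr\"om and Hobson \cite{EH} construct a generalised diffusion from perpetual put prices, and Hobson and Klimmek \cite{HK} treat general rewards by $u$-convex duality. Klimmek \cite{Klimmek} adds a running reward and shows that the consistent diffusions are parametrised by the index. He draws the conclusion that a stopping problem has three ingredients (a model, a valuation and a set of indifference levels), two of which are needed to find the third. A different inverse problem, in which the unknown is a time-dependent transfer, is solved by Kruse and Strack \cite{KS}.

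The reconstructions in \cite{AJ,EH,HK,Klimmek} rely on one-sided threshold strategies being optimal. In that case a single eigenfunction values every member of the family, the data reveal this function, and the model follows by differentiation. In two dimensions, on a finite horizon, or with two-sided stopping, there is no such function. Each parameter value has its own free boundary problem, whose solution depends on the unknown coefficient throughout the continuation region.

This article solves the inverse problem for the speed of the process without any one-dimensional structure. A Markov process is described by its hitting distributions together with the clock at which it runs \cite{BGM}. On the line these are the scale function and the speed measure. We take the process as known up to time change and ask for the clock. Theorem \ref{t:unique} shows that, under integrability conditions, the stopping rewards and the index determine the clock wherever the reward at the indifference level is positive. It needs neither smoothness nor the Markov property. Theorem \ref{t:exist} shows that for puts on a regular supermartingale every sufficiently regular and integrable process lying strictly above the asset is an index for some clock, and it constructs that clock by a monotone iteration. Theorem \ref{t:diffusion} specialises to elliptic diffusions in a bounded domain with a harmonic asset. In that setting the data place no further restriction on the hitting distributions, so taking them as known cannot be avoided. Theorem \ref{t:peaks} treats Feller diffusions on compact spaces when the running reward is known but its value is not. The remaining freedom is then confined to the set where the index equals the running reward.

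Our starting point is the representation of a valuation as the expected running minimum of its index. This goes back to Whittle \cite{Whittle} and El Karoui and Karatzas \cite{EKK}; see Bank and F\"ollmer \cite{BF} for American puts. Bank and El Karoui \cite{BEK} and Bank and Besslich \cite{BB} solve the representation for the index, given the valuation and the clock. We solve it for the clock, which to our knowledge has not been done. The device of projecting excursion weights from the left end-points of excursions is borrowed from the theory of exit systems \cite{Maisonneuve}. The nearest result in higher dimensions that we know concerns another free boundary problem. Ross and Witt Nystr\"om \cite[Theorem 3.1]{RWN}, following an observation of Berndtsson, show that suitable smooth increasing families of simply connected planar domains are Hele-Shaw flows for a unique permeability. There the pressure does not depend on the unknown, which can be read off from the boundary velocity. The corresponding equation here is non-local and non-linear.

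\section{The forward and inverse problems}

Fix a filtered probability space satisfying the usual conditions and a predictable time $T$ with $0<T\leq\infty$. We write $\E_\sigma$ for expectation given $\F_\sigma$. Localisation is along stopping times $T_n<T$ increasing to $T$, and class (D) refers to stopping times $\sigma<T$. A \emph{stopping rule} $\tau$ takes values in $[0,T]\cup\{\dagger\}$, where $\dagger>T$ stands for never stopping, $\tau\wedge T$ is a stopping time and $\{\tau=\dagger\}\in\F_T$. For optional and dual predictable projections we refer to \cite[Chapter VI]{DM}.

\begin{definition}
A \emph{clock} is a finite, continuous, non-decreasing, adapted process $A$ on $[0,T)$ with $A_0=0$. We set $A_T=\lim_{t\uparrow T}A_t\in[0,\infty]$, $A_\dagger=\infty$ and $A(s,t)=A_t-A_s$ for $s<T$.
\end{definition}

Stopping at $t\leq T$ earns $U_t(\theta)$, where $\theta\geq0$ is the parameter. Never stopping earns nothing. The following assumption is in force throughout.

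\begin{assumption}\label{a:reward}
Each $U(\theta)$ is real-valued and optional, and $U_t(\theta)=U_t(0)+\int_0^\theta u_t(k)\,dk$. Here $U(0)\leq0$, $u_t(k)\geq0$ is continuous in $k$, and $\E\sup_{t\leq T,\,k\leq\theta}u_t(k)<\infty$ for all $\theta$.
\end{assumption}

Given a clock $A$, the \emph{forward problem} is to find, for stopping times $\sigma<T$,
\begin{equation}\label{eq:forward}
V^A_\sigma(\theta)=\operatorname*{ess\,sup}_{\tau\geq\sigma}\E_\sigma\big[e^{-A(\sigma,\tau)}U_\tau(\theta)\big].
\end{equation}

A \emph{signal} is an optional process $\gamma$ on $[0,T)$, with values in $[0,\infty)$ and paths which are lower semicontinuous from the right, together with an $\F_T$-measurable $\gamma_T\in[0,\infty]$. Put
\[
\tau_t(\theta)=\inf\{r\in[t,T]:\gamma_r\leq\theta\}\quad(\inf\emptyset=\dagger),\qquad \gamma(t,r)=\inf_{s\in[t,r]}\gamma_s .
\]

\begin{definition}
A signal $\gamma$ is an \emph{(indifference) index} for $A$ if $\tau_\sigma(\theta)$ is optimal in \eqref{eq:forward} for all $\sigma<T$ and all $\theta\geq0$.
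\end{definition}

The \emph{inverse problem} is to find, given $U$ and $\gamma$, the clocks for which $\gamma$ is an index.

\begin{example}\label{ex:speed}
Let $Y$ be a Markov process with generator $L$ and let $A_t=\int_0^tm(Y_s)\,ds$ with $m>0$. Discounting $Y$ by $e^{-A}$ is the same as discounting the process $X$ with generator $\rho m^{-1}L$ at the constant rate $\rho$. We call $m$ the speed density. If $Y$ is Brownian motion in $\R^d$, then $X$ has local volatility $\sqrt{\rho/m}$. Additive functionals without a density give generalised diffusions.

Suppose that the stopping regions are closed, increase with $\theta$ and cover the state space, and that entering them is optimal. If $\Gamma(x)$ is the least $\theta$ for which $x$ is in the stopping region, then $\Gamma$ is lower semicontinuous and $\Gamma(Y)$ is an index. As in \cite{Klimmek}, a running reward is included by subtracting from the terminal reward the value of running the process forever.
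\end{example}

\begin{definition}
In the \emph{standard problem}, $U_t(\theta)=\theta-S_t$ for an adapted process $S\geq0$ which is c\`adl\`ag on $[0,T)$, and $\gamma_T=S_T$. We call $S$ the \emph{valuation}.
\end{definition}

Here the stopping regions are always nested, because $V^A(\theta)-\theta$ is non-increasing in $\theta$. The standard problem is the retirement problem for a bandit arm of value $S$. It is also the American put on a futures price $S$, with maturity $T$ and bank account $e^A$.

\subsection{Summary of the main results}

\noindent{\bf Uniqueness:} {\it Two clocks which share an index $\gamma$ and satisfy $\E\int_0^Te^{-A_t}U_t(\gamma_t)\,dA_t<\infty$ agree as measures on $\{t:U_t(\gamma_t)>0\}$.}

\medskip
\noindent{\bf Existence:} {\it In the standard problem let $S$ be a supermartingale with continuous compensator $D$ and $S_T=S_{T-}$. Every c\`adl\`ag, quasi-left-continuous signal $\gamma$ of class (D) with $\gamma>S$ and $\gamma_->S_-$ on $[0,T)$ is an index for exactly one clock. This clock solves
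\[
(\gamma-S)\,dA=dF^A+dD,
\]
where $F^A$ is the compensator of the discounted lengths of the excursions of $\gamma$ above all levels.}

\medskip
Sections \ref{s:diffusions} and \ref{s:running} contain the results for diffusions.

\section{The forward problem: index strategies}

Fix a signal $\gamma$. An \emph{excursion above $k$} is a connected component $I\neq\{T\}$ of $\{t\in[0,T]:\gamma_t>k\}$. We write $\ell(I)=\inf I$. By lower semicontinuity from the right every excursion has positive length, so there are countably many at each level. If $r<T$ is not the left end-point of an excursion above a rational level, then $\gamma(q,r)\uparrow\gamma_r$ as $q\uparrow r$. Hence on every path
\begin{equation}\label{eq:countable}
\sup_{q<r}\gamma(q,r)=\gamma_r\quad\text{for all but countably many }r<T.
\end{equation}

\subsection{The envelope theorem}

For any clock $A$ and $t<T$ define
\[
h^A_t(k)=e^{-A(t,\tau_t(k))}u_{\tau_t(k)}(k),\qquad v^A_t(\theta)=\int_0^\theta h^A_t(k)\,dk,
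\]
with $h^A_t(k)=0$ if $\tau_t(k)=\dagger$. These processes are not adapted. The first lemma is the envelope theorem \cite{MS} in conditional form.

\begin{lemma}\label{l:envelope}
If $\gamma$ is an index for $A$, then for all stopping times $\sigma<T$ and all $\theta\geq0$,
\[
V^A_\sigma(\theta)=\E_\sigma\big[v^A_\sigma(\theta)\big],\qquad U_\sigma(\gamma_\sigma)=\E_\sigma\big[v^A_\sigma(\gamma_\sigma)\big].
\]
\end{lemma}

\begin{proof}
Fix $H\in\F_\sigma$. Put $f_\tau(\theta)=\E[\one_He^{-A(\sigma,\tau)}U_\tau(\theta)]$ and $f(\theta)=\sup_{\tau\geq\sigma} f_\tau(\theta)=\E[\one_HV^A_\sigma(\theta)]$. By Assumption \ref{a:reward}, $f$ is locally Lipschitz and $f(0)=0$. The function $f-f_{\tau_\sigma(k)}$ is non-negative and vanishes at $k$. So $f'(k)=\E[\one_Hh^A_\sigma(k)]$ at every $k>0$ where $f$ is differentiable, and the first identity follows by integration.

On $\{\gamma_\sigma\leq\theta\}$ we have $V^A_\sigma(\theta)=U_\sigma(\theta)$, and $h^A_\sigma(k)=u_\sigma(k)$ for $k\geq\gamma_\sigma$. Subtracting $\int_{\gamma_\sigma}^\theta u_\sigma(k)\,dk$ from the first identity gives the second on this event. Let $\theta\to\infty$.
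\end{proof}

The next identity holds path by path and describes the effect of speeding up a clock.

\begin{lemma}\label{l:compare}
Let $A$ and $N$ be clocks and $B=A+N$. Then for $t<T$,
\[
e^{-B_t}\big(v^A_t(\gamma_t)-v^B_t(\gamma_t)\big)=\int_t^Te^{-B_r}\,v^A_r(\gamma(t,r))\,dN_r .
\]
\end{lemma}

\begin{proof}
Fix $k$ and let $\tau=\tau_t(k)$. Then $\tau_r(k)=\tau$ for $t\leq r<\tau\wedge T$. If $\tau\neq\dagger$, differentiating $r\mapsto e^{-B_r-A(r,\tau)}$ gives
\[
e^{-B_t}\big(e^{-A(t,\tau)}-e^{-B(t,\tau)}\big)=\int_t^\tau e^{-B_r}e^{-A(r,\tau)}\,dN_r,
\]
where both sides vanish if $A_\tau=\infty$. Multiplying by $u_\tau(k)$,
\[
e^{-B_t}\big(h^A_t(k)-h^B_t(k)\big)=\int_t^T\one_{\{r<\tau_t(k)\}}e^{-B_r}h^A_r(k)\,dN_r .
\]
This also holds if $\tau=\dagger$, when both sides are zero. Now integrate over $k\in[0,\gamma_t]$. Up to one point, $\{k:r<\tau_t(k)\}$ is the interval $[0,\gamma(t,r))$.
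\end{proof}

\subsection{Excursions of the index}\label{s:excursions}

In this subsection we consider the standard problem and assume that $\gamma$ is either bounded, or c\`adl\`ag and of class (D). In both cases its running supremum is locally integrable. For a clock $A$ and $t<T$ let
\begin{equation}\label{eq:Q}
Q^A_t=\int_0^\infty\big(1-h^A_t(k)\big)\,dk=\int_t^T\gamma(t,r)e^{-A(t,r)}\,dA_r+e^{-A(t,T)}\gamma(t,T).
\end{equation}
The second equality is Fubini's theorem. Note that $Q^A_t=\gamma_t-v^A_t(\gamma_t)$ lies in $[0,\gamma_t]$.

Give an excursion $I$ the weight $w^A(I)=1-e^{-A(\ell(I),\,\sup I)}$ if $T\notin I$, and $w^A(I)=1$ if $T\in I$. For $t<T$ set
\[
\Lambda^A_t=\int_0^\infty\ \sum_{I\text{ above }k,\ 0<\ell(I)\leq t}w^A(I)\ dk .
\]

\begin{lemma}\label{l:decomp}
$Q^A$ has right limits, $Q^A_{t+}=Q^A_t$ for all but countably many $t$, and
\begin{equation}\label{eq:pathwise}
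Q^A_{t+}-Q^A_{0+}=\Lambda^A_t-\int_0^t(\gamma_r-Q^A_r)\,dA_r .
\end{equation}
Let $S^A$ be the optional projection of $(Q^A_{t+})$ and $F^A$ the dual predictable projection of $\Lambda^A$. Then $S^A$ is c\`adl\`ag and
\begin{equation}\label{eq:decomp}
S^A+\int_0^\cdot(\gamma-S^A)\,dA-F^A\quad\text{is a local martingale on }[0,T).
\end{equation}
If $\gamma$ is c\`adl\`ag, then $Q^A$ is right-continuous and $\Delta\Lambda^A\leq(\Delta\gamma)^+$. If $\gamma$ is also quasi-left-continuous, then $F^A$ is continuous.
\end{lemma}

\begin{proof}
Fix $k$ and put $f_t=1-h^A_t(k)$. Off the excursions above $k$ we have $f=0$. On an excursion $I$ the function $f$ starts from $w^A(I)$ and satisfies $df=-(1-f)\,dA$. It tends to $0$ at $\sup I$ if $\sup I<T$. Summing over excursions,
\[
f_{t+}-f_{0+}=\sum_{0<\ell(I)\leq t}w^A(I)-\int_0^t\one_{\{\gamma_r>k\}}h^A_r(k)\,dA_r .
\]
Integration over $k$ gives \eqref{eq:pathwise}; limits pass under the integral because the paths of $\gamma$ are locally bounded. If $Q^A_{t+}\neq Q^A_t$, then $\gamma_t<\liminf_{r\downarrow t}\gamma_r$. Such a $t$ is the left end-point of an excursion above a rational level, and there is no such $t$ if $\gamma$ is right-continuous.

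By \eqref{eq:pathwise}, $\Lambda^A$ is locally integrable. The process $(Q^A_{t+})$ is c\`adl\`ag with locally integrable supremum, so $S^A$ is c\`adl\`ag. Taking optional projections in \eqref{eq:pathwise} gives \eqref{eq:decomp}.

If $\gamma$ is c\`adl\`ag and an excursion above $k$ starts at $t>0$, then $\gamma_{t-}\wedge\gamma_t\leq k\leq\gamma_t$. So $\Delta\Lambda^A\leq(\Delta\gamma)^+$. Under quasi-left-continuity $\Lambda^A$ therefore has no jumps at predictable times, and $F^A$ is continuous.
\end{proof}

The weights are increasing and concave in the clock. Consequently
\begin{equation}\label{eq:monotone}
dA\leq dB\ \Longrightarrow\ dF^A\leq dF^B\text{ and }S^A\leq S^B;\qquad dF^{\lambda A}\leq\lambda\,dF^A\ \text{ for }\lambda\geq1 .
\end{equation}

The following is the representation of \cite{EKK,BF} in the form we need.

\begin{proposition}\label{p:rep}
If $\gamma$ is an index for $A$, then $S=S^A$ on $[0,T)$ and
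\begin{equation}\label{eq:premium}
V^A_\sigma(\theta)-(\theta-S_\sigma)=\E_\sigma\int_\theta^\infty\big(1-h^A_\sigma(k)\big)\,dk .
\end{equation}
Conversely, if $\gamma$ is c\`adl\`ag and $S=S^A$ on $[0,T)$, then $\gamma$ is an index for $A$.
\end{proposition}

\begin{proof}
By definition of $Q^A$,
\begin{equation}\label{eq:vQ}
v^A_t(\theta)=\theta-Q^A_t+\int_\theta^\infty\big(1-h^A_t(k)\big)\,dk .
\end{equation}
If $\gamma$ is an index, Lemma \ref{l:envelope} gives $S_\sigma=\E_\sigma Q^A_\sigma$ and then \eqref{eq:premium}. The right-continuous processes $S$ and $S^A$ thus agree almost surely at almost every $t$, and so are indistinguishable.

For the converse let $M_t=\int_0^\theta e^{-A_{\tau_t(k)}}\,dk$ and $M_\dagger=0$. Then $M$ is non-increasing, $M_t=e^{-A_t}v^A_t(\theta)$ for $t<T$, and $M_T=e^{-A_T}(\theta-S_T)^+$. By \eqref{eq:vQ} and $S=S^A$, every rule $\tau\geq\sigma$ satisfies
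\[
\E_\sigma\big[e^{-A_\tau}(\theta-S_\tau)\big]\leq\E_\sigma[M_\tau]\leq\E_\sigma[M_\sigma].
\]
For $\tau=\tau_\sigma(\theta)$ the first inequality is an equality, because $\gamma_\tau\leq\theta$ unless $\tau=\dagger$. So is the second, because $\tau_\sigma(k)\geq\tau$ for all $k\leq\theta$ and hence $M_\tau=M_\sigma$.
\end{proof}

\begin{remark}
If $A$ increases immediately after $\sigma$, then \eqref{eq:premium} shows that stopping at $\sigma$ is optimal exactly when $\theta\geq\gamma_\sigma$. So wherever the clock runs, an index in our sense is the Gittins index.
\end{remark}

\section{Inverse optimal stopping problems}

\subsection{Uniqueness of a consistent clock}

We return to general rewards and general signals.

\begin{theorem}\label{t:unique}
Let $U$ satisfy Assumption \ref{a:reward}. Suppose that $\gamma$ is an index for two clocks $A$ and $A'$, and that both satisfy
\begin{equation}\label{eq:integrable}
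\E\int_0^Te^{-A_t}U_t(\gamma_t)\,dA_t<\infty .
\end{equation}
Then almost surely $dA=dA'$ on $\{t<T:U_t(\gamma_t)>0\}$.
\end{theorem}

The two clocks need not be ordered, so we compare each of them with their maximum. The proof rests on the fact that the integrand in Lemma \ref{l:compare} increases with $t$.

\begin{proof}
Let $A'-A=N-N'$ be the Jordan decomposition and put $B=A+N=A'+N'$. For $t\geq0$ define the non-negative processes
\[
C_t=\int_0^{t\wedge T}e^{-B_r}v^A_r(\gamma_r)\,dN_r,\qquad Z_t=\one_{\{t<T\}}e^{-B_t}\big(v^A_t(\gamma_t)-v^B_t(\gamma_t)\big).
\]
By Lemma \ref{l:compare},
\[
J_t:=C_t+Z_t=\int_0^Te^{-B_r}v^A_r(\gamma(t\wedge r,r))\,dN_r .
\]
Thus $J$ is non-decreasing, with limit $C_T$. Lemma \ref{l:envelope}, applied at the passage times of $N$, gives
\begin{equation}\label{eq:CT}
\E C_T=\E\int_0^Te^{-B_r}U_r(\gamma_r)\,dN_r .
\end{equation}
This is finite by \eqref{eq:integrable}, since $dN\leq dA'$ and $B\geq A'$. Define finite measures on the predictable subsets of $\Omega\times(0,\infty)$ by
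\[
\mu(H)=\E\int\one_H\,dJ_{t+},\qquad \nu(H)=\E\int\one_H\,dC_t .
\]
Define $C',Z',J',\mu',\nu'$ in the same way from $A'$ and $N'$, with the same $B$.

Both clocks have the index $\gamma$, so $\E_tZ_t=\E_tZ'_t$ by Lemma \ref{l:envelope}. Outside a countable set of fixed times, $J$ and $J'$ are almost surely continuous. For $0<s<t$ outside this set and $H_0\in\F_s$,
\[
(\mu-\nu)(H_0\times(s,t])=\E[\one_{H_0}(Z_t-Z_s)]=\E[\one_{H_0}(Z'_t-Z'_s)]=(\mu'-\nu')(H_0\times(s,t]).
\]
These rectangles generate the predictable $\sigma$-field, so $\mu-\nu=\mu'-\nu'$. There is a predictable set which carries $dN$ and is null for $dN'$. It carries $\nu$, and on it $\nu=\mu-\mu'$. Hence $\nu\leq\mu$.

For $q\geq0$ and $H=\Omega\times(q,\infty)$ we conclude that
\[
\nu(H)\leq\mu(H)\leq\E[C_T-J_q]=\nu(H)-\E Z_q .
\]
So almost surely $Z_q=0$ for all rational $q$. By Lemma \ref{l:compare}, for $dN$-almost every $r$ we then have $v^A_r(\gamma(q,r))=0$ for all rational $q<r$. As $N$ is continuous, \eqref{eq:countable} gives $v^A_r(\gamma_r)=0$ for $dN$-almost every $r$, that is, $C_T=0$. Lemma \ref{l:envelope} shows that the integrand in \eqref{eq:CT} is non-negative, so $dN$ does not charge $\{U(\gamma)>0\}$. By symmetry neither does $dN'$.
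\end{proof}

\begin{remark}
The restriction to $\{U(\gamma)>0\}$ is needed: if $S$ is constant in the standard problem, then $\gamma=S$ is an index for every clock. On the other hand $\gamma_\sigma>S_\sigma$ whenever the put struck at $S_\sigma$ has positive value.
\end{remark}

\begin{corollary}
In Example \ref{ex:speed} let $Y$ be right-continuous and start at $x$, and let $U_t(\theta)=G(Y_t,\theta)$ with $G$ continuous. Suppose that $\Gamma$ is lower semicontinuous and that $\Gamma(Y)$ is an index for two continuous speed densities $m$ and $m'$ satisfying \eqref{eq:integrable}. If $G(x,\Gamma(x))>0$, then $m(x)=m'(x)$.
\end{corollary}

\begin{proof}
The function $G(\cdot,\Gamma(\cdot))$ is lower semicontinuous. So $U_t(\gamma_t)>0$, and hence $A_t=A'_t$, for small $t$. Differentiate at $t=0$.
\end{proof}

\subsection{Constructing a consistent clock}

We now consider the standard problem with the following data.

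\begin{assumption}\label{a:data}
On $[0,T)$ the signal $\gamma$ is c\`adl\`ag, quasi-left-continuous and of class (D), and $\gamma>S$, $\gamma_->S_-$. There is a continuous adapted process $D$ of finite variation, with $D_0=0$, such that $S+D$ is a local martingale on $[0,T)$. Finally $S_T=\lim_{t\uparrow T}S_t$.
\end{assumption}

In particular $\gamma-S$ is bounded away from zero on compact subintervals of $[0,T)$. If $\sigma_a$ is the passage time of a clock $A$ above $a$, then
\begin{equation}\label{eq:auto}
\E\int_0^T\gamma\,e^{-A}\,dA=\int_0^\infty e^{-a}\,\E[\gamma_{\sigma_a};\sigma_a<T]\,da<\infty .
\end{equation}
Thus every clock satisfies \eqref{eq:integrable}.

\begin{lemma}\label{l:defect}
Let Assumption \ref{a:data} hold. Then $\gamma$ is an index for a clock $A$ if and only if
\begin{equation}\label{eq:clock}
(\gamma-S)\,dA=dF^A+dD .
\end{equation}
If \eqref{eq:clock} holds with $\leq$, then $S^A\leq S$. If it holds with $\geq$, then $S^A\geq S$.
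\end{lemma}

\begin{proof}
Put $K=F^A+D-\int_0^\cdot(\gamma-S)\,dA$. By \eqref{eq:decomp} and integration by parts,
\begin{equation}\label{eq:defect}
e^{-A}(S-S^A)+\int_0^\cdot e^{-A}\,dK
\end{equation}
is a local martingale. If $\gamma$ is an index, then $S=S^A$. So $K$ is a continuous local martingale of finite variation, and vanishes.

Now let $T_n$ be a localising sequence for \eqref{eq:defect}. By \eqref{eq:Q},
\[
e^{-A_{T_n}}Q^A_{T_n}=\int_{T_n}^T\gamma(T_n,r)e^{-A_r}\,dA_r+e^{-A_T}\gamma(T_n,T).
\]
The integral tends to zero in $L^1$ by \eqref{eq:auto}. Also $\inf_{[T_n,T]}S\leq\gamma(T_n,T)\leq S_T$, so the last term tends to $e^{-A_T}S_T$ in $L^1$. So does $e^{-A_{T_n}}S_{T_n}$, because $S$ is of class (D). Conditioning on $\F_{T_n}$ shows that $e^{-A_{T_n}}(S_{T_n}-S^A_{T_n})\to0$ in $L^1$. If $K$ is monotone, optional sampling in \eqref{eq:defect} therefore gives
\[
e^{-A_t}(S_t-S^A_t)=\E_t\int_t^Te^{-A}\,dK\quad\text{on }\{t<T\}.
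\]
This proves the two inequalities. If $K=0$ it gives $S=S^A$, and Proposition \ref{p:rep} applies.
\end{proof}

Define $A^0=0$ and
\begin{equation}\label{eq:iteration}
dA^{n+1}=\frac{(dF^{A^n}+dD)^+}{\gamma-S}.
\end{equation}
Each $A^n$ is a clock by Lemma \ref{l:decomp}, and $dA^n\leq dA^{n+1}$ by \eqref{eq:monotone} and induction.

\begin{theorem}\label{t:exist}
Let Assumption \ref{a:data} hold.
\begin{enumerate}
\item[i)] There is at most one clock for which $\gamma$ is an index. If there is one, it is $\lim_nA^n$.
\item[ii)] If $D$ is non-decreasing, so that $S$ is a supermartingale, then there is such a clock.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha$ be the increasing limit of the measures $dA^n$. It has no atoms. Suppose for the moment that $A^\infty_t=\alpha[0,t]$ is finite for all $t<T$. Then $A^\infty$ is a clock. By monotone convergence $d\Lambda^{A^n}\uparrow d\Lambda^{A^\infty}$, so $dF^{A^n}\uparrow dF^{A^\infty}$ and
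\begin{equation}\label{eq:limit}
(\gamma-S)\,dA^\infty=(dF^{A^\infty}+dD)^+ .
\end{equation}

i) Uniqueness follows from Theorem \ref{t:unique} and \eqref{eq:auto}. If $\gamma$ is an index for $A$, then \eqref{eq:clock}, \eqref{eq:monotone} and induction give $dA^n\leq dA$. So $A^\infty$ is a clock and $S^{A^\infty}\leq S^A=S$. By \eqref{eq:limit} and Lemma \ref{l:defect}, $S^{A^\infty}\geq S$. Hence $\gamma$ is an index for $A^\infty$, and $A^\infty=A$.

ii) Here the positive parts in \eqref{eq:iteration} and \eqref{eq:limit} can be dropped. By Lemma \ref{l:defect} it is enough to show that $\alpha$ does not explode, that is, that the stopping time
\[
\zeta=\inf\{t<T:\alpha[0,t]=\infty\}\wedge T
\]
equals $T$. We have $(\gamma-S)\,dA^n\leq(\gamma-S)\,dA^{n+1}=dF^{A^n}+dD$, so $S^{A^n}\leq S$ by Lemma \ref{l:defect}. For a stopping time $\sigma<T$ and any random time $s\in(\sigma,T]$, formula \eqref{eq:Q} gives $Q^{A^n}_\sigma\geq(1-e^{-A^n(\sigma,s)})\inf_{[\sigma,s)}\gamma$. Letting $n\to\infty$,
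\begin{equation}\label{eq:apriori}
S_\sigma\geq\E_\sigma\Big[\one_{\{\alpha[\sigma,s)=\infty\}}\inf_{[\sigma,s)}\gamma\Big].
\end{equation}

Fix a stopping time $T'<T$. The event $\{\zeta\leq T'\}$ is the union of
\[
H_+=\{\zeta\leq T',\ \alpha[\zeta,\zeta+\varepsilon)=\infty\text{ for all }\varepsilon>0\}\quad\text{and}\quad H_-=\{\zeta\leq T',\ \alpha[0,\zeta)=\infty\}.
\]
As $T$ is predictable, it suffices to show that both are null.

Take $\sigma=\zeta\wedge T'$ and $s=(\sigma+\varepsilon)\wedge T$ in \eqref{eq:apriori}, and let $\varepsilon\downarrow0$. Since $H_+\in\F_\sigma$ and $\gamma$ is right-continuous, we get $S_\zeta\geq\gamma_\zeta$ on $H_+$. So $H_+$ is null.

Next let $\sigma_j=\inf\{t:\alpha[0,t]\geq j\}\wedge T'$ and $\mathcal G=\bigvee_j\F_{\sigma_j}$. Then $H_-=\{\alpha[0,\sigma_j]=j\text{ for all }j\}$ belongs to $\mathcal G$. On $H_-$ we have $\sigma_j<\zeta$, $\sigma_j\uparrow\zeta$ and $\alpha[\sigma_j,\zeta)=\infty$. The variables $\xi_i=\one_{H_-}\inf_{[\sigma_i,\zeta)}\gamma$ are integrable and $\mathcal G$-measurable. For $j\geq i$, inequality \eqref{eq:apriori} with $s=\zeta$ on $H_-$ gives $S_{\sigma_j}\geq\E_{\sigma_j}\xi_i$. The right side tends to $\xi_i$ by martingale convergence. Letting $j\to\infty$ and then $i\to\infty$ we get $S_{\zeta-}\geq\gamma_{\zeta-}$ on $H_-$. So $H_-$ is null.
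\end{proof}

\begin{example}
Let $T$ be a finite maturity and $S\geq0$ a continuous martingale on $[0,T]$, representing a futures price. Let $\gamma>S$ be any continuous adapted process of class (D) on $[0,T)$, however it depends on the past. There is exactly one continuous non-decreasing bank account $e^A$ under which, for every strike $\theta$ and from every starting time, it is optimal to exercise the American put as soon as $\gamma\leq\theta$.
\end{example}

\begin{example}
Part ii) can fail without the sign condition on $D$. Let $T=1$, $S_t=t$ and $\gamma=2$ on $[0,1)$. For $\theta\in(1,2)$ the rule $\tau_0(\theta)$ earns at most $\theta-1$ under any clock, while stopping at once earns $\theta$.
\end{example}

\subsection{Recovering diffusions in $\R^d$}\label{s:diffusions}

Let $Y$ be a diffusion in $\R^d$ with generator $L=\frac12\sum a_{ij}\partial_{ij}+\sum b_i\partial_i$, where $a$ is uniformly elliptic and the coefficients are bounded and Lipschitz. Let $T$ be the exit time from a bounded domain $O$. Let $g\in C^2(O)\cap C(\overline O)$ satisfy $g\geq0$ and $Lg=0$, and consider the standard problem with $S=g(Y)$. This is also the retirement problem for a project which earns the running reward $g$ and is absorbed at $\partial O$: with the discount rate normalised to one, that project is worth $g$ under every clock.

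A continuous additive functional $A$ of $Y$ killed at $T$ \emph{charges} an open set $O'\subseteq O$ if $\E_x\int_0^T\one_{O'}(Y)\,dA>0$ for some $x$. It has \emph{full support} if it charges every non-empty open subset of $O$.

\begin{theorem}\label{t:diffusion}
Let $\Gamma$ be a bounded continuous function on $O$ with $\Gamma>g$.
\begin{enumerate}
\item[i)] There is exactly one continuous additive functional $A$, finite on $[0,T)$, for which $\Gamma(Y)$ is an index under every $\Prob_x$, $x\in O$.
\item[ii)] $A$ has full support if and only if $\Gamma$ is constant on no non-empty open set and, for every $k\geq0$, every component of $\{\Gamma>k\}$ meets $\{g>k\}$. In that case the stopping region in $O$ for the parameter $\theta$ is exactly $\{\Gamma\leq\theta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Under each $\Prob_x$, Theorem \ref{t:exist} applies with $D=0$. It remains to choose the iterates as additive functionals common to all $x$, since additivity passes to the limit. Let $T'$ denote the exit time from a relatively compact subdomain $O'$. Suppose that $A^n$ is a continuous additive functional with $\sup_x\E_xA^n_{T'}<\infty$ for every such $O'$. Then $\Lambda^{A^n}$ is continuous and additive, though not adapted, and $x\mapsto\E_x\Lambda^{A^n}_{T'}$ is bounded by \eqref{eq:pathwise}. This function is therefore a regular potential for $Y$ killed at $T'$. A finite regular potential is the potential of a unique continuous additive functional \cite[Section IV.3]{BG}. By the Markov property this functional is a version of $F^{A^n}$ on $[0,T']$. These versions are consistent as $O'\uparrow O$. Since $\Gamma-g$ is bounded away from zero on $O'$, the induction hypothesis holds for $A^{n+1}$.

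ii) \emph{Necessity.} An excursion above $k$ with $\ell(I)>0$ starts on $\{\Gamma=k\}$. So if $\Gamma$ is constant on an open set $O'$, then $d\Lambda^A$ vanishes on the predictable set $\{Y\in O'\}$. Then so does $dF^A$, and by \eqref{eq:clock} so does $dA$.

Suppose instead that $g\leq k$ on a component $C$ of $\{\Gamma>k\}$, and start at $x\in C$. Then $\tau=\tau_0(k)$ is the exit time from $C$, and $g(Y_\tau)\leq k$. Hence
\[
V^A_0(k)=\E_x\big[e^{-A_\tau}(k-g(Y_\tau))\big]\leq\E_x[k-g(Y_\tau)]=k-g(x).
\]
By \eqref{eq:premium}, $A_{\tau_0(k')}=0$ almost surely for almost every $k'>k$. Letting $k'\downarrow k$ gives $A_\tau=0$. By the Markov property at rational times, $A$ does not charge $C$.

\emph{Sufficiency.} Let $C$ be a component of $\{\Gamma>k\}$ and let $y\in C\cap\{g>k\}$. The process $g(Y)$ is a bounded martingale, and $g<\Gamma=k$ on $O\cap\partial C$. So with positive $\Prob_y$-probability, $Y$ stays in $C$ until $T$ and $g(Y_T)>k$. By the support theorem, $Y$ can reach the non-empty open set $C\cap\{g>k\}$ from any point of $C$ without leaving $C$. Thus
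\begin{equation}\label{eq:never}
\Prob_x(\tau_0(k)=\dagger)>0\quad\text{whenever }\Gamma(x)>k .
\end{equation}

Let $O'\subseteq O$ be a ball and let $k$ lie in the non-empty interval $(\inf_{O'}\Gamma,\sup_{O'}\Gamma)$. From a fixed starting point in $O'$, with positive probability $Y$ visits $\{\Gamma<k\}$ and then $\{\Gamma>k\}$ before leaving $O'$. By \eqref{eq:never} and the strong Markov property, with positive probability there is an excursion above $k$ which starts in $O'$ at a positive time and contains $T$. Its weight is one. Integrating over $k$ gives $\E_x\int\one_{O'}(Y)\,d\Lambda^A>0$, so $A$ charges $O'$ by \eqref{eq:clock}.

Finally, \eqref{eq:premium} and \eqref{eq:never} show that stopping at $x$ is not optimal when $\theta<\Gamma(x)$.
\end{proof}

\begin{example}\label{ex:cube}
Let $O=(0,1)^d$, $b=0$ and $g(x)=x_1$. Let $\Gamma$ be any continuous function which is strictly increasing in $x_1$ and satisfies $x_1<\Gamma(x)\leq1$. Moving in the direction of $x_1$ shows that the conditions of part ii) hold. So for \emph{every} matrix field $a$ as above there is exactly one clock for which $\Gamma$ is the Gittins index, and it has full support. The agent's behaviour says nothing about $a$, but once $a$ is chosen it fixes the model.
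\end{example}

\begin{remark}
It may help to see the formal version of \eqref{eq:clock} for a smooth index, although we do not use it. Let $\phi(x,\theta)=\E_xe^{-A_{\tau_0(\theta)}}$, which solves $L\phi=m\phi$ on $\{\Gamma>\theta\}$. Then \eqref{eq:clock} reads
\[
(\Gamma-g)\,m=-\tfrac12\,a\nabla\Gamma\cdot\nabla_x\phi(x,\theta)\big|_{\theta=\Gamma(x)} .
\]
In Example \ref{ex:cube} with $d=1$ and $a=1$, smooth fit gives $\phi_x=-1/(\Gamma-x)$ at the threshold. Then $m=\Gamma'/(2(\Gamma-x)^2)$, which is the equation of \cite{AJ} for a driftless asset. For $d\geq2$ the right side depends on $m$ throughout the continuation region.
\end{remark}

\subsection{Recovering diffusions from a running reward}\label{s:running}

So far the stopping rewards were given. If only a running reward is given, then in general the valuation depends on the unknown clock, and Theorem \ref{t:unique} does not apply.

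Let $Y$ be a conservative Feller process with continuous paths on a compact metric space $E$, and let $T=\infty$. Let $c\geq0$ be continuous on $E$. For a continuous speed density $m>0$ put $A=\int_0^\cdot m(Y)\,dt$ and
\[
W_m(x,\theta)=\sup_\tau\E_x\Big[\int_0^\tau e^{-A}c(Y)\,dA+e^{-A_\tau}\theta\Big],\qquad R_m(x)=W_m(x,0).
\]
The Gittins index is $\Gamma_m(x)=\min\{\theta:W_m(x,\theta)=\theta\}$. The time-changed process is again Feller. By the classical theory \cite{PS}, $R_m$ is continuous, $\Gamma_m$ is lower semicontinuous, and $\Gamma_m(Y)$ is an index for the standard problem with $S=R_m(Y)$. Terminal values play no role, since $A_T=\infty$. We have $c\leq\Gamma_m\leq\max c$. So the \emph{contact set} $\{\Gamma_m=c\}$ is closed and contains the maximisers of $c$.

\begin{theorem}\label{t:peaks}
Suppose that two continuous positive speed densities $m$ and $m'$ have the same index $\Gamma$, and let $\lambda\geq1$. If $m'\leq\lambda m$ on the contact set, then $m'\leq\lambda m$ on $E$. In particular
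\[
\max_E\big|\log(m'/m)\big|=\max_{\{\Gamma=c\}}\big|\log(m'/m)\big| .
\]
\end{theorem}

\begin{proof}
Write $\gamma=\Gamma(Y)$ and work under any $\Prob_x$. With $S=R_m(Y)$, the process $S-\int_0^\cdot(S-c(Y))\,dA$ is a local martingale. Also $S=S^A$ by Proposition \ref{p:rep}. Comparison with \eqref{eq:decomp} gives
\[
(\gamma-c(Y))\,dA=dF^A ,
\]
and the same equation holds for the clock $A'$ of $m'$.

By increasing $\lambda$ slightly and passing to the limit afterwards, we may assume that $m'<\lambda m$ on the contact set. By lower semicontinuity there is then $\delta>0$ with $\Gamma-c\geq\delta$ on the compact set $\{m'\geq\lambda m\}$. Put $B=\lambda A$ and $N=\int_0^\cdot(m'-\lambda m)^+(Y)\,dt$. By \eqref{eq:monotone},
\[
(\gamma-c(Y))(dA'-dB)=dF^{A'}-\lambda\,dF^A\leq dF^{B+N}-dF^B .
\]
The right side is a positive measure, so it dominates $\delta\,dN$.

For $\theta\geq0$ let $n(\theta)=\E_x\int_0^\infty e^{-B}\one_{\{\gamma>\theta\}}\,dN$. The integrand is predictable, so
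\[
\delta\,n(\theta)\leq\E_x\int_0^\infty e^{-B}\one_{\{\gamma>\theta\}}\,\big(d\Lambda^{B+N}-d\Lambda^B\big).
\]
The set $\{t<\infty:\gamma_t>k\}$ is open. So an excursion above $k$ with $\ell(I)>0$ has $\gamma_{\ell(I)}\leq k$, and only levels $k>\theta$ contribute on the right. Each excursion satisfies
\[
e^{-B_{\ell(I)}}\big(w^{B+N}(I)-w^B(I)\big)\leq\int_Ie^{-B}\,dN .
\]
Therefore $\delta\,n(\theta)\leq\int_\theta^\infty n(k)\,dk$. The function $n$ is bounded and vanishes beyond $\max c$, so $n=0$ by Gronwall's lemma. As $dN$ is carried by $\{\gamma\geq\delta\}$, it follows that $N=0$. Differentiating at $t=0$ gives $m'(x)\leq\lambda m(x)$.
\end{proof}

\begin{corollary}\label{c:onenumber}
Suppose that the contact set of $m$ is a single point $x^*$ and that $R_m(x^*)<\max c$. Then $m$ is determined, among continuous positive speed densities, by its index and the number $R_m(x^*)$.
\end{corollary}

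\begin{proof}
Let $m'$ have the same data, with $m(x^*)\leq m'(x^*)$, say. By Theorem \ref{t:peaks}, $m\leq m'$ everywhere, and $m=m'$ if they agree at $x^*$. If they do not, then $A_t<A'_t$ for all $t\in(0,\infty)$ under $\Prob_{x^*}$. By Lemma \ref{l:envelope},
\[
R_m(x^*)=\E_{x^*}\int_0^{\Gamma(x^*)}\big(1-e^{-A_{\tau_0(k)}}\big)\,dk,
\]
and likewise for $m'$. Here $\tau_0(k)>0$. The two values can be equal only if, for almost every $k<\Gamma(x^*)$, the rule $\tau_0(k)$ almost surely does not stop in finite time. But then $R_m(x^*)=\Gamma(x^*)=\max c$, which we excluded.
\end{proof}

\begin{example}
Let $Y$ be Brownian motion on the sphere $\mathbb S^d$ and $c(x)=1+x_1$. Where $\nabla c(x)\neq0$, the process $c(Y)-c(x)$ rescales to a Brownian motion $\beta$. For the exit time $\tau$ from $(-1,2)$ we have $\E\int_0^\tau\beta\,dt=2/3>0$, so a short continuation is profitable and $\Gamma_m(x)>c(x)$. At the minimiser of $c$ we have $\Gamma_m\geq R_m>c$. So the contact set is the maximiser of $c$, and the index together with one valuation determines the local volatility on the whole sphere.
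\end{example}

\begin{example}
The number in Corollary \ref{c:onenumber} cannot be omitted. Let $Y$ be reflecting Brownian motion on $[0,1]$ and let $c$ be strictly decreasing. Let $\varphi''=2m\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. The classical one-dimensional formula (compare Karatzas \cite{Karatzas}) is
\[
\Gamma_m(x)=\frac{\int_0^xc\,\varphi\,m\,dy}{\int_0^x\varphi\,m\,dy}.
\]
For $\kappa>-1$ the density $m\varphi/(\kappa+\varphi)$ has the eigenfunction $(\kappa+\varphi)/(\kappa+1)$, and hence the same index as $m$.
\end{example}

\section{Concluding remarks}

Klimmek's observation that two of model, valuation and indifference levels determine the third does not depend on threshold strategies or on the dimension, provided that the unknown part of the model is its clock. In the standard problem a clock and an index give the valuation by \eqref{eq:Q}. A clock and a valuation give the index by the representation theorem of Bank and El Karoui, under its regularity conditions. Theorems \ref{t:unique} and \ref{t:exist} supply the remaining direction.

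Some restrictions remain. We proved existence only for the standard problem and for signals of class (D), and the clock we construct may be singular or have intervals of constancy. A drift which does not scale with the clock, as allowed on the line in \cite{AJ}, is outside our framework. Nor do we recover the hitting distributions, as \cite{Klimmek} does in one dimension by using the running reward and the value function together. Example \ref{ex:cube} shows that one valuation and its index cannot do this in general. It would be interesting to know whether the indices of finitely many different rewards determine the whole generator of a multidimensional diffusion.

\end{document}
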